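# Sharp limits on accelerating power iteration and inverse power iteration for the Gaussian Pareto eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Summary**

In this paper, we ask how much can be gained from the linear complementarity subproblems of the inverse complementarity power iteration method (ICPIM). The cone is the Pareto cone, the matrix is a symmetric Gaussian matrix of order $n\to\infty$, and the number $k$ of steps is fixed. An algorithm may combine matrix–vector products and subproblems in any way, with any right-hand sides and admissible shifts. The answers carry a random error of size $e^{-o(n)}$. It is shown that, with probability tending to one, the output is at distance at least $c/k$ from every normalized solution, and its eigenvalue error is at least $c/k^4$. Both orders are attained by projected power iterations with memory, which solve no subproblems. For the eigenvector, a subproblem is asymptotically worth at most three products, and the best accuracy obtainable from $k$ products is determined exactly.

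**KEYWORDS**
eigenvalue complementarity problem, Gaussian orthogonal ensemble, inverse power iteration method, lower bound, power iteration method

## 1 | INTRODUCTION

Eigenvalue problems with sign constraints arise in the stability analysis of frictional contact [1] and in nonnegative principal component analysis [2]. For a symmetric matrix $A$ and the Pareto cone $K=\mathbb R^n_+$, the eigenvalue complementarity problem (EiCP) asks for a scalar $\lambda$ and a unit vector $x$ with

$$x\ge0,\qquad \lambda x-Ax\ge0,\qquad \langle x,\lambda x-Ax\rangle=0. \tag{1}$$

The solutions are the stationary points of $F(x)=x^TAx$ on $S_+=\{x\ge 0:\|x\|=1\}$. We denote the maximum by $\lambda^*$ and a maximizer by $\bar x$.

The complementarity power iteration method (CPIM) of Pinto da Costa and Seeger [3] needs one matrix–vector product per step. In the work of Abdi and Shakeri [4], the ICPIM was introduced. Given a shift $\beta>\lambda_{\max}(A)$ and the current iterate $q$, it solves the subproblem

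$$v\ge0,\qquad (\beta I-A)v-q\ge0,\qquad \langle v,(\beta I-A)v-q\rangle=0 \tag{2}$$

and normalizes $v$. They proved that the accumulation points of both methods are solutions. On their symmetric Pareto test problems, the ICPIM stops within nine steps, whereas the CPIM often exceeds 2,000.

Those test matrices are entrywise nonnegative, so $\lambda^*=\lambda_{\max}(A)$ and the shift can be placed next to the target eigenvalue. In the unconstrained problem this is always possible, and one step with an accurate shift is then enough. It is natural to ask whether better shifts, better right-hand sides, or extrapolation can produce such a speedup on a typical Pareto problem.

For a fixed matrix, the Kurdyka–Łojasiewicz exponent is $1/2$, as follows from the work of Chen et al. [5]. This leads to linear convergence, with constants depending on the matrix. For Gaussian matrices, Montanari and Richard [2] showed that $\lambda^*\to\sqrt2$ and that approximate message passing approaches this value. The CPIM was studied in spiked models by Yi and Neykov [6]. Lower bounds on the number of products for unconstrained eigenvectors were proved in the work of Simchowitz et al. [7]. Celentano et al. [8] proved that message passing is optimal for estimating a planted signal among first-order methods with coordinatewise nonlinearities. To our knowledge, no optimal rate is known for (1) with Gaussian data, and none of these lower bounds allows the subproblem (2).

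In the present paper, the following results are proved for Gaussian $A$, a fixed number of calls, and $n\to\infty$. The algorithms are those of Section 4.1, whose answers have precision $e^{-o(n)}$.

- All solutions of (1) lie within $o(1)$ of $\bar x$ (Theorem 1).
- After $N_P$ products and $N_L$ subproblems, with $T=N_P+3N_L+1$, the sine of the angle between the output and $\bar x$ is at least $(3\pi/\sqrt2)/(T+O(\sqrt T))$. The eigenvalue error is at least $cT^{-4}$ (Theorem 3).
- With $k$ products alone, one can attain the sine $(3\pi/\sqrt2)/k$ or the eigenvalue error $O(k^{-4})$ (Theorem 2).

Several ingredients are borrowed. Conditioning a Gaussian matrix on products is due to Bolthausen [9]. Balancing a Jacobian against a Gaussian density, and combining the Kac–Rice formula with Gaussian comparison, are techniques from the study of the TAP equations [10, 11]. Algorithm 1 is message passing with a conditional-mean nonlinearity, as in [8]. Algorithm 2 uses Halpern's iteration with the estimate of Sabach and Shtern [12]; restarting such iterations is studied in [13]. The main new step is Lemma 3, which extends the conditioning argument to adaptively chosen complementarity subproblems.

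Section 2 collects the probabilistic tools, and Section 3 locates the solutions. Section 4 defines the algorithms and represents their runs by Gaussian vectors. The upper and lower bounds are proved in Sections 5 and 6.

## 2 | PRELIMINARIES

Throughout, $A$ belongs to the Gaussian orthogonal ensemble (GOE). Its entries $a_{ij}$, $i\le j$, are independent centered normal variables, with variance $1/n$ for $i<j$ and $2/n$ for $i=j$. A *Gaussian vector* has law $N(0,I/n)$, with density $\varphi$. We write $z=z_+-z_-$, where $z_+=P_K(z)$.

"With high probability" (w.h.p.) means with probability tending to one, and random $o(1)$ terms tend to zero in probability. The stronger notation $u\approx v$ means that, for each $\delta>0$, the event $\|u-v\|>\delta$ has exponentially small probability in $n$.

We use $\lambda_{\max}(A)=2+o(1)$ and $\|A\|=2+o(1)$ [14], and

$$\lambda^*=\sqrt2+o(1) \tag{3}$$

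from [2]. A function of $A$ that is 1-Lipschitz in the Frobenius norm deviates from its mean by more than $\delta$ with probability at most $2e^{-n\delta^2/4}$ [14].

The Sudakov–Fernique inequality [15] states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Because

$$2\big\|\|v\|v-\|u\|u\big\|^2-\|vv^T-uu^T\|_F^2=(\|v\|^2-\|u\|^2)^2+2(\|u\|\|v\|-\langle u,v\rangle)^2,$$

it gives, for bounded maps $v(\cdot)$, $\psi(\cdot)$ and a Gaussian vector $g$,

$$\mathbb E\sup_y\,[v(y)^TAv(y)+\psi(y)]\le\mathbb E\sup_y\,[2\|v(y)\|\langle g,v(y)\rangle+\psi(y)]. \tag{4}$$

For standard normal variables $\zeta,\zeta'$ with correlation $s$, the arc-cosine kernel [16] is the increasing function

$$\kappa(s)=2\,\mathbb E\,\zeta_+\zeta'_+=s+\frac1\pi\int_s^1\arccos u\,du .$$

Since $\arccos(1-u)/\sqrt u$ increases from $\sqrt2$, we have for $0\le r\le1$

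$$\kappa(1-r^2)=1-r^2+\chi(r)r^3,\qquad \chi_0:=\frac{2\sqrt2}{3\pi}\le\chi(r)\le\frac1\pi,\qquad \chi(r)=\chi_0+O(r^2). \tag{5}$$

Define $\kappa_0=0$, $\kappa_{j+1}=\kappa(\kappa_j)$, and $r_j=\sqrt{1-\kappa_j}$. By (5), $1/r_{j+1}\ge1/r_j+\chi_0/2$. Hence

$$r_j\le\frac{3\pi}{\sqrt2\,j}, \tag{6}$$

a rate familiar from deep ReLU networks [17].

For an $n\times t$ matrix $G$, $a\in\mathbb R^t$, and $0\le r\le 1$, put

$$y_r(a)=\sqrt2\,\mathbb E_\xi(Ga+r\xi)_+,\qquad y(a)=y_0(a),$$

where $\xi$ is a Gaussian vector.

**Lemma 1.** *Let $t$ be fixed, and let the columns of $G$ be independent Gaussian vectors. The following hold uniformly for bounded $a,a'$.*

1. *$\|Ga\|\approx\|y(a)\|\approx\|a\|$ and $G^Ty_r(a)\approx a/\sqrt2$.*
2. *$(\|y(a)-y(a')\|-\|a-a'\|)_+\approx0$.*
3. *For unit vectors, $\langle y(a),y(a')\rangle\approx\kappa(\langle a,a'\rangle)$.*
4. *If $\|a\|^2=\langle a,a'\rangle=1-r^2$ and $\|a'\|^2=1-r'^2$, then $\langle y_r(a),y_{r'}(a')\rangle\approx\kappa(1-r^2)$.*

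*Proof.* Every inner product involved is an average of $n$ independent subexponential variables. It is Lipschitz in the parameters when $\|G\|\le2$. By Bernstein's inequality and a finite net, it suffices to compute expectations.

Statements 1 and 2 follow from $2\zeta_+=\zeta+|\zeta|$ and the orthogonality of even and odd functions. Statement 3 is the definition of $\kappa$. In statement 4, $G(a'-a)$ is independent of $Ga$, so $\mathbb E[y_{r'}(a')\mid Ga]=y_r(a)$. Writing $\|y_r(a)\|^2$ with two independent copies of $\xi$ shows that its mean is $\kappa(1-r^2)$. □

Let $\sigma_p$ be the semicircle law on $[-2\sqrt p,2\sqrt p]$, $0<p\le 1$, and let $U_p(\lambda)=\int\log|\lambda-s|\,d\sigma_p(s)$. The classical formulas for this potential give

$$U_p(\lambda)\le\frac{\lambda^2}{4p}+\frac12\log\frac pe\qquad(\lambda\in\mathbb R), \tag{7}$$

$$pU_p(\beta)=\min_{\alpha\le\beta/2}\Big[p\log(\beta-\alpha)+\frac{\alpha^2}2\Big]\qquad(\beta>2). \tag{8}$$

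The minimum in (8) is attained at the smaller root of $\alpha(\beta-\alpha)=p$.

**Lemma 2.** *There is a sequence $\delta_n\to0$ such that, w.h.p., $\|A\|\le3$ and*

$$\Big|\operatorname{tr}h(A_{JJ})-|J|\int h\,d\sigma_{|J|/n}\Big|\le n\delta_n$$

*for all nonempty index sets $J$ and all 1-Lipschitz functions $h$. Such a matrix will be called regular.*

*Proof.* For fixed $J$, the supremum over $h$ has mean $o(n)$, uniformly in $J$, by Wigner's theorem. It is $\sqrt n$-Lipschitz in $A$ by the Hoffman–Wielandt inequality. It therefore exceeds its mean by $n^{3/4}$ with probability at most $2e^{-n^{3/2}/4}$. Summing over $J$ completes the proof. □

## 3 | SOLUTION SET OF THE GAUSSIAN EiCP

The CPIM and the ICPIM may converge to any solution of (1). The next theorem shows that it is enough to study the approximation of $\bar x$.

**Theorem 1.** *For a GOE matrix, all solutions $(\lambda,x)$ of (1) satisfy $\|x-\bar x\|=o(1)$ and $\lambda=\sqrt2+o(1)$, uniformly over the solutions. Moreover, uniformly for $y\in S_+$,*

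$$\lambda^*-F(y)\ge\|y-\bar x\|^4/150-o(1). \tag{9}$$

*Proof.* We first consider a matrix with a planted solution. Let $z$ be a Gaussian vector with $z_+\neq0$, and let $W$ be an independent GOE matrix. Put $x=z_+/\|z_+\|$, $P=I-xx^T$, and

$$B=\lambda xx^T-xz_-^T-z_-x^T+PWP. \tag{10}$$

For $y\in S_+$, write $\theta=\langle x,y\rangle$ and $d=\|x-y\|$. We claim that, for each $\delta>0$, outside an exponentially unlikely event,

$$y^TBy\le\lambda\theta^2+\sqrt2(1-\theta^2)-d^4/150+\delta\qquad\text{for all }y\in S_+,\ \lambda\in\mathbb R. \tag{11}$$

Indeed,

$$y^TBy=(\lambda-2\|z_+\|)\theta^2+2\theta\langle y,z\rangle+(Py)^TW(Py),$$

and $2\|z_+\|\approx\sqrt2$. Condition on $z$. In the expected supremum, (4) allows us to replace the last term by $2\sqrt{1-\theta^2}\langle z',Py\rangle$, with an independent Gaussian vector $z'$. We may also replace $Py$ by $y$ there, because $\langle z',x\rangle\approx0$.

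Put $\tilde y=\sqrt2(\theta z+\sqrt{1-\theta^2}z')_+$. By Lemma 1, uniformly in $y$,

$$2\langle y,\theta z+\sqrt{1-\theta^2}z'\rangle\le\sqrt2\langle y,\tilde y\rangle\approx\sqrt2-\|y-\tilde y\|^2/\sqrt2 .$$

By Lemma 1 and (5),

$$\|y-\tilde y\|\ge d-\|x-\tilde y\|\approx\sqrt{2-2\theta}-\sqrt{2-2\kappa(\theta)}\ge d^2/10 .$$

Thus, for $z$ outside an exponentially unlikely set, the conditional mean of

$$\sup_{y\in S_+}\big[2\theta\langle y,z\rangle+(Py)^TW(Py)+d^4/150\big]$$

is at most $\sqrt2+\delta/3$. Concentration in $W$ proves (11).

Next, we count the solutions of (1) for which $A$ is regular and (11) fails with $B=A$. A solution with support $J$, $|J|=k=pn$, is a zero of the field $A_{JJ}x-F(x)x$ on the positive part of the sphere in $\mathbb R^J$. By the Kac–Rice formula [15], the expected count is an integral over $x$ of the density of the field at zero, times the conditional expectation of its absolute Jacobian on the event being counted. The factors are as follows.

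- The volume of the domain times the density at zero, which is $(n/2\pi)^{(k-1)/2}$, equals $2^{-k}(e/p)^{k/2}e^{o(n)}$.
- The variable $\lambda=F(x)$ has density $e^{-n\lambda^2/4+o(n)}$, and regularity forces $|\lambda|\le3$.
- The absolute Jacobian is the product of $|\lambda-\mu|$ over the other eigenvalues $\mu$ of $A_{JJ}$. Apply regularity to $\log\max\{|\lambda-s|,\sqrt{\delta_n}\}$ and use (7). The product is at most $e^{n\lambda^2/4}(p/e)^{k/2}e^{o(n)}$.
- The condition $A_{J^cJ}x\le0$ has probability $2^{k-n}$.

These factors multiply to at most $2^{-n}e^{o(n)}$. For fixed $x$, the variables $F(x)$, $PAx$, and $PAP$ are independent. Giving each $J$ the weight $2^{-n}$ therefore produces exactly the model (10). Hence the expected count is at most $e^{o(n)}$ times the probability that (11) fails in that model, and it tends to zero.

By (3), it follows that w.h.p. $F(y)\le\lambda^*-\|y-x\|^4/150+2\delta$ for every solution $x$ and every $y\in S_+$. Taking $x=\bar x$ gives (9). Taking $y=\bar x$ gives $\|x-\bar x\|=o(1)$, and then $\lambda=F(x)=\lambda^*+o(1)$. □

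## 4 | ALGORITHMS WITH PRODUCTS AND SUBPROBLEMS

### 4.1 | The class of algorithms

Fix a precision $\eta=\eta_n\le1/n$ with $\log(1/\eta)=o(n)$, for example $\eta=e^{-n^{0.9}}$. An *algorithm* first receives $o(n)$ bits of advice, which may depend on $A$ in any way. The advice can contain, for instance, $\lambda_{\max}(A)$ and $\lambda^*$ to precision $\eta$.

The algorithm then makes a number $t$ of calls, independent of $n$. In call $j$, it chooses a unit vector $q_j\in\mathbb R^n$ and requests one of the following:

- the *product* $Aq_j$;
- the solution of the *subproblem* (2) with $q=q_j$ and a shift of its choice.

The shifts must be *admissible* w.h.p., meaning that $\lambda_{\max}(A)+\eta\le\beta\le1/\eta$. Each answer is returned with an independent $N(0,\eta^2I)$ error. Between calls, arbitrary measurable and randomized computations are allowed. The output is a vector $\hat x\in S_+$.

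### 4.2 | Gaussian representation of a run

**Lemma 3.** *Every algorithm has a modified run whose joint law with $A$ is within $o(1)$ of the true law in total variation. The modified run also produces a label $\ell$ from a set of size $e^{o(n)}$, a matrix $X=(x_1,\dots,x_t)$ with orthonormal columns, a matrix $G=(g_1,\dots,g_t)$, and maps $f_j:\mathbb R^n\to\mathbb R^n$, with the following properties.*

1. *Fix $\ell$, the random choices of the algorithm, and the errors in the answers. Then $x_j$ is determined by $g_1,\dots,g_j$, and $f_j$ is determined by $g_1,\dots,g_{j-1}$. The map $f_j$ acts coordinatewise, by nondecreasing $s_j$-Lipschitz functions, with $s_j\le2$ and $\|f_j(0)\|=O(1)$.*
2. *On an event $\mathcal E$ of probability $1-o(1)$, we have $x_j=f_j(g_j)+o(1)$ and*
$$AX=G+XG^TX+o(1). \tag{12}$$
*For a product, $s_j=0$ and $q_j\in V_j:=\operatorname{span}(x_1,\dots,x_j)$. For a subproblem, $s_j\le1/(2-\langle x_j,g_j\rangle)+o(1)$.*
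3. *Given the random choices and the errors, the law of $G$, restricted to $\mathcal E$ and to one value of $\ell$, has density at most $e^{o(n)}\prod_j\varphi(g_j)$, uniformly.*

*Proof.* Choose $\tau=\tau_n\to0$ with $\tau\ge\max\{\sqrt{\delta_n},\sqrt\eta\}$ such that $|\lambda_{\max}(A)-2|\le\tau/2$ w.h.p. Let $\mathcal E$ be the event that this inequality holds, $A$ is regular, and all shifts are admissible. The construction is abandoned if one of these conditions fails. The advice is made part of the label.

Set $\epsilon_j=\eta^{20(t-j+1)}$, and let $\Pi_j$ be the orthogonal projector onto $V_j$. Define

$$g_j^*=(I-\Pi_{j-1})Ax_j-\tfrac12F(x_j)x_j .$$

Symmetry of $A$ gives

$$Ax_j=g_j^*+\sum_{i\le j}\langle g_i^*,x_j\rangle x_i,\qquad \langle g_i^*,x_j\rangle=0\quad(i>j). \tag{13}$$

We shall ensure that $\|g_j-g_j^*\|\le\epsilon_j/\eta$, which implies (12). Consider call $j$, and write $\Pi=\Pi_{j-1}$ and $W=(I-\Pi)A(I-\Pi)$.

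*Step 1: a fixed-point equation.* We select a unit vector $x^\circ\perp V_{j-1}$ and put

$$\alpha^\circ=F(x^\circ)/2,\qquad g^\circ=Wx^\circ-\alpha^\circ x^\circ.$$

Call the step *explicit* if it is a product, or a subproblem whose solution is within $\eta^3$ of $V_{j-1}$. In this case choose $x^\circ$, as a function of the past, so that $q_j\in V_{j-1}+\mathbb Rx^\circ$. Let $f_j\equiv x^\circ$.

Otherwise the step is *implicit*. Its solution $v$ satisfies $\|v\|\le1/\eta$ and $\sigma:=\|(I-\Pi)v\|>\eta^3$. Take $x^\circ=(I-\Pi)v/\sigma$. With $w=(\beta I-A)v-q_j$, we have

$$(\beta-\alpha^\circ)v-w=\sigma(g^\circ+h^\circ),\qquad h^\circ=\frac{q_j+(A-\alpha^\circ I)\Pi v}{\sigma}+\Pi Ax^\circ .$$

Since $\alpha^\circ\le\beta/2$, complementarity of $v$ and $w$ yields

$$x^\circ=b^\circ+\frac{(g^\circ+h^\circ)_+}{\beta-\alpha^\circ},\qquad b^\circ=-\frac{\Pi v}{\sigma}.$$

The vectors $b^\circ$ and $h^\circ$ have norm $O(\eta^{-4})$. By (13), they lie within $O(\eta^{15}\epsilon_j)$ of the span of $q_j$ and the $x_i,g_i$ with $i<j$. Approximate them by grid points $b,h$ of this span, with error at most $\eta^5\epsilon_j$, and add the coordinates to the label.

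In both cases, round $\alpha^\circ$ down to $\alpha$ with the same accuracy, and record $\alpha$ and the case in the label. In the implicit case, define

$$f_j(g)=b+\frac{(g+h)_+}{\beta-\alpha}.$$

In both cases, $f_j(g^\circ)-x^\circ$ and $\Psi(g^\circ)$ are $O(\eta\epsilon_j)$, where

$$\Psi(g)=g+(\alpha I-W)f_j(g).$$

*Step 2: randomization.* Let $\zeta$ be uniform in the ball $B_j\subset\mathbb R^n$ of radius $\epsilon_j$ about the origin. Define $g_j$ by

$$\Delta\Psi+\tau\Delta f=\zeta,\qquad \Delta\Psi=\Psi(g_j)-\Psi(g^\circ),\quad \Delta f=f_j(g_j)-f_j(g^\circ). \tag{14}$$

In an explicit step, this says $g_j=g^\circ+\zeta$. In an implicit step, with $\xi=g+h$, the map $\Psi+\tau f_j$ equals

$$\frac{((\beta+\tau)I-W)\,\xi_+}{\beta-\alpha}-\xi_-$$

up to a constant. It is a piecewise affine bijection, because a complementarity problem with a positive definite matrix has a unique solution.

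The same expression with $\tau=0$ shows that $\langle\Delta\Psi,\Delta f\rangle\ge0$. Thus $\|\Delta\Psi\|\le\epsilon_j$ and $\|\Delta f\|\le\epsilon_j/\tau$, and consequently $g_j-g^\circ=O(\epsilon_j/\tau)$.

Set $\nu=\|(I-\Pi)f_j(g_j)\|=1+o(1)$ and $x_j=(I-\Pi)f_j(g_j)/\nu$. Then $x_j-x^\circ=O(\epsilon_j/\tau)$. This gives $\|g_j-g_j^*\|\le\epsilon_j/\eta$ and $\langle x_j,g_j\rangle=\alpha+o(1)$, and property 2 follows from $\beta\ge2-o(1)$. In addition,

$$\Big\|(I-\Pi_{j-1})Ax_j-\frac{g_j+\alpha f_j(g_j)}{\nu}\Big\|\le(1+o(1))\epsilon_j. \tag{15}$$

*Step 3: the answer.* The exact answer has norm at most $1/\eta$. In every case it lies within $\eta^2/2$ of $\operatorname{span}(x_i,g_i:i\le j)$. Replace it by a grid point of this span at distance at most $\eta^2$, record the coordinates in the label, and then add the Gaussian error. This changes the law of the answer by at most $\eta$ in total variation.

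Apart from the advice, the label contains boundedly many numbers, each with $\eta^{-O(1)}$ possible values. Hence there are $e^{o(n)}$ labels. Once the label and the independent randomness are fixed, everything seen by the algorithm is a function of the preceding $g_i$. This proves property 1. For arguments that do not occur on $\mathcal E$, we define $x_j$ and $f_j$ in any way consistent with that property.

*Step 4: the density.* Given $A$ and the past, the density of $g_j$ is the Jacobian of (14) divided by $\operatorname{vol}B_j$. In an explicit step the Jacobian is one. In an implicit step it is

$$\det\frac{(\beta+\tau)I-W_{JJ}}{\beta-\alpha}$$

for some index set $J$. The matrix $W-A$ has bounded rank and norm. Apply regularity to $\log\max\{\beta+\tau-s,\tau/2\}$, and then use (8) at $\beta+\tau$. In both cases, the Jacobian is at most

$$\exp\big(n\alpha^2/2+o(n)\big). \tag{16}$$

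Now fix the label and a value of $G$, so that $X$ is deterministic. Under the GOE law, the vectors $(I-\Pi_{j-1})Ax_j$ are independent, with covariance $(I+x_jx_j^T)/n$ on $V_{j-1}^\perp$.

For values of $G$ that can occur, every point $u$ of the ball (15) equals $g_j+\alpha x_j+o(1)$. Therefore

$$\|u\|^2-\tfrac12\langle u,x_j\rangle^2=\|g_j\|^2+\alpha^2+o(1).$$

The probability of (15) is thus at most

$$\operatorname{vol}(B_j)\,\varphi(g_j)\exp\big(-n\alpha^2/2+o(n)\big). \tag{17}$$

The missing $j-1$ dimensions cost only $e^{o(n)}$, because $\epsilon_j=e^{-o(n)}$.

Multiply the conditional densities of $g_1,\dots,g_t$ and integrate over $A$. The volumes cancel, as do the exponential factors involving $\alpha$ in (16) and (17). This proves property 3. □

*Remark 1.* Suppose that, for each label, a statement fails with uniformly exponentially small probability when the $g_j$ are independent Gaussian vectors. By property 3 and a union bound over the labels, it holds w.h.p. in the modified run. In particular, Lemma 1 holds there with $o(1)$ errors.

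## 5 | POWER ITERATION WITH MEMORY

### 5.1 | Two algorithms

The first algorithm replaces the projection of the CPIM by a smoothed projection and adds a momentum term. The expectation is evaluated coordinatewise through the normal distribution function.

---

**Algorithm 1** Smoothed projected power iteration

*Initialization:* Let $m_0=z_0=0$.

*Iteration:* For $j=0,1,\dots$, compute

$$m_{j+1}=\sqrt2\,\mathbb E_\xi P_K(z_j+r_j\xi),\qquad z_{j+1}=Am_{j+1}-m_j/\sqrt2 .$$

After $k$ products, return $m_{k+1}/\|m_{k+1}\|$.

---

**Algorithm 2** Anchored projected power iteration

*Initialization:* Use Algorithm 1 to compute $(u_0,w_0)=(m_k,z_k)$.

*Iteration:* With $\omega_i=2/(i+2)$ and $v_i=\sqrt2P_K(w_i)$, compute for $i=0,\dots,k-1$

$$(u_{i+1},w_{i+1})=\omega_i(u_0,w_0)+(1-\omega_i)\big(v_i,\;Av_i-u_i/\sqrt2\big).$$

Return $v_k/\|v_k\|$. The total number of products is $2k$.

---

### 5.2 | Rates of convergence

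**Theorem 2.** *Let $A$ be a GOE matrix and let $k$ be fixed. After $k$ products, the output of Algorithm 1 satisfies*

$$\langle\hat x,\bar x\rangle^2=\kappa_{k+1}+o(1),\qquad\text{and hence}\qquad \sin\angle(\hat x,\bar x)\le\frac{3\pi}{\sqrt2\,(k+1)}+o(1).$$

*For $k\ge50$, the output of Algorithm 2 satisfies $\lambda^*-F(\hat x)\le Ck^{-4}$ w.h.p., where $C$ is an absolute constant.*

*Proof.* Both recurrences have bounded Lipschitz constants, so errors of norm $O(\eta\sqrt n)=o(1)$ do not matter. We may append any fixed number of further products. Apply Lemma 3 to a run in which all vectors needed below are queried. They then lie in the range $V$ of $X$.

For $u\in V$, put $\Phi_r(u)=y_r(X^Tu)$ and $\Phi=\Phi_0$. Suppose that $u,v\in V$ and $v=\Phi_r(u)+o(1)$. Then (12) and Lemma 1(1) give

$$Av-u/\sqrt2=GX^Tv+o(1),\qquad F(v)=\sqrt2\langle u,v\rangle+o(1). \tag{18}$$

By induction, $z_j=GX^Tm_j+o(1)$ and $m_{j+1}=\Phi_{r_j}(m_j)+o(1)$. Induction with Lemma 1(4), first for $j=l$ and then for $j<l$, gives

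$$\langle m_j,m_l\rangle=\kappa_j+o(1)\qquad(j\le l). \tag{19}$$

By (18), $F(m_l/\|m_l\|)=\sqrt2\kappa_{l-1}/\kappa_l+o(1)$. By (9), $m_l$ is therefore arbitrarily close to $\bar x$ w.h.p. when $l$ is a large constant. So (19) implies $\langle m_j,\bar x\rangle=\kappa_j+o(1)$, and the first assertion follows.

Since $\|\Phi_r(u)-\Phi(u)\|\le\sqrt2r$, (19) also gives

$$\|m_l-\Phi(m_l)\|\le3r_l+o(1). \tag{20}$$

For Algorithm 2, we omit $o(1)$ terms. By (18), $w_i=GX^Tu_i$ and $v_i=\Phi(u_i)$. By Lemma 1(2), $\Phi$ is nonexpansive.

Choose $l$ with $3(k+1)r_l\le r_k$. From (19), (20), and induction,

$$\|u_i-m_l\|\le r_k+3ir_l,\qquad \|v_i-m_l\|\le r_k+3(i+1)r_l.$$

Thus $u_i$ and $v_i$ are within $3r_k$ of $u_0$ for $i\le k$.

Define $u_{k+1}$ by the same recurrence. The differences $d_i=\|u_{i+1}-u_i\|$ satisfy $d_0=0$ and

$$d_i\le\frac{i}{i+2}\,d_{i-1}+\frac{6r_k}{(i+1)(i+2)} .$$

Hence $d_k\le6r_k/(k+2)$, and

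$$\|u_k-v_k\|\le d_k+3\omega_kr_k\le\frac{12r_k}{k+2}.$$

By (6), $\|v_k\|=\|u_k\|\ge\sqrt{\kappa_k}-3r_k\ge1/2$. Finally, (18) and (6) give

$$\sqrt2-F\Big(\frac{v_k}{\|v_k\|}\Big)=\frac{\|u_k-v_k\|^2}{\sqrt2\,\|u_k\|^2}=O(k^{-4}).\qquad\square$$

## 6 | LOWER BOUNDS FOR POWER AND INVERSE POWER ITERATION

### 6.1 | Progress made by one call

Put $\Gamma_j=1$ if call $j$ is a product, and $\Gamma_j=3$ if it is a subproblem.

**Lemma 4.** *Let $0<\varepsilon\le1$. In the setting of Lemma 3, the following holds w.h.p. For every unit vector $a$ with $\|Xa-y(a)\|\le\varepsilon$, the sums $Q_j=\sum_{i\le j}a_i^2$ satisfy*

$$Q_j\le Q_{j-1}+\Gamma_j\big(\kappa(Q_{j-1})-Q_{j-1}\big)+C\varepsilon\qquad(1\le j\le t), \tag{21}$$

*where $C$ is an absolute constant.*

*Proof.* Write $Q=Q_{j-1}$, $u=\sum_{i<j}a_ix_i$, $y=y(a)$, and $f=f_j(g_j)$.

First, fix $a$ and the label, and let the $g_i$ be independent Gaussian vectors. Condition on $g_1,\dots,g_{j-1}$, which determine $u$. Let $m$ and $\bar f$ be the conditional means of $y$ and $f$.

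The coordinates of $y-m$, $f-\bar f$, and $g_j$ are conditionally centered and subgaussian with parameter $O(n^{-1/2})$. They are independent for different coordinate indices. Lemma 1(4) gives $\|y-m\|^2\approx1-\kappa(Q)$. By Bernstein's inequality,

$$\|m-u\|^2\approx\|y-u\|^2-1+\kappa(Q),$$

$$\|\bar f\|^2\approx\|f\|^2-\|f-\bar f\|^2,\qquad \langle f-\bar f,g_j\rangle\approx\langle f,g_j\rangle,$$

$$\langle y-u,f\rangle\approx\langle m-u,\bar f\rangle+\operatorname{tr}\operatorname{Cov}(y,f),$$

where the covariance is conditional.

Each coordinate of $y$ is monotone in the corresponding coordinate of $g_j$, in the direction given by the sign of $a_j$. The coordinates of $f$ and of $s_jg_j-f$ are nondecreasing in it. Two nondecreasing functions of one random variable have nonnegative covariance. Consequently,

$$|\operatorname{tr}\operatorname{Cov}(y,f)|\le s_j|\operatorname{tr}\operatorname{Cov}(y,g_j)|\approx s_j|\langle y,g_j\rangle|\approx s_j|a_j|/\sqrt2 .$$

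Use $\|g_j\|\approx1$ and the Cauchy–Schwarz inequality. For each $\delta>0$, outside an exponentially unlikely event,

$$|\langle y-u,f\rangle|\le\big(\|f\|^2-\langle f,g_j\rangle^2\big)_+^{1/2}\big(\|y-u\|^2-1+\kappa(Q)\big)_+^{1/2}+\frac{s_j|a_j|}{\sqrt2}+\delta. \tag{22}$$

A finite net makes (22) uniform in $a$. By Remark 1, it holds in the modified run with $o(1)$ in place of $\delta$.

In that run, $f=x_j+o(1)$, and $\alpha:=\langle x_j,g_j\rangle$ satisfies $|\alpha|\le1+o(1)$. Moreover, $a_j=\langle Xa-u,x_j\rangle$ and $\|y-u\|\le\sqrt{1-Q}+\varepsilon$. Thus

$$\Big(1-\frac{s_j}{\sqrt2}\Big)|a_j|\le(1-\alpha^2)_+^{1/2}\big(\kappa(Q)-Q+3\varepsilon\big)^{1/2}+\varepsilon+o(1). \tag{23}$$

For a product, $s_j=0$, and (21) follows by squaring.

For a subproblem, $s_j\le1/(2-\alpha)+o(1)$. On $[-1,1]$,

$$\sqrt{\frac{1-\alpha^2}3}+\frac1{\sqrt2(2-\alpha)}\le\frac14+\frac{1-\alpha^2}3+\frac{2+\alpha+\alpha^2}{4\sqrt2}<0.99 .$$

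Hence $1-s_j/\sqrt2$ is w.h.p. at least $\sqrt{(1-\alpha^2)_+/3}$, and it is also at least $1/4$. Dividing (23) by it and squaring gives (21). □

### 6.2 | The lower bounds

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $A$ be a GOE matrix. Suppose that an algorithm of Section 4.1 uses fixed numbers $N_P$ of products and $N_L$ of subproblems, in any adaptive order, and put $T=N_P+3N_L+1$. Then, w.h.p., every solution $(\lambda,x)$ of (1) satisfies*

$$\sin\angle(\hat x,x)\ge\frac{3\pi}{\sqrt2\,(T+C\sqrt T)},\qquad \lambda-F(\hat x)\ge\frac c{T^4}. \tag{24}$$

*If $N_L=0$, then $\langle\hat x,\bar x\rangle^2\le\kappa_{N_P+1}+o(1)$. Thus Algorithm 1 is asymptotically optimal for every fixed number of products.*

*Proof.* Let $t=N_P+N_L$, and fix $\varepsilon>0$. Append a product with $\hat x$ as call $t+1$. Then append $l+1$ products of Algorithm 1, and apply Lemma 3 to the extended run.

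Write $m_l/\|m_l\|=Xa$. By (20) and the proof of Theorem 2, for a sufficiently large constant $l$ we have w.h.p.

$$\|Xa-y(a)\|\le\varepsilon,\qquad \|Xa-\bar x\|\le\varepsilon.$$

Since $\hat x\in V_{t+1}$,

$$\langle\hat x,\bar x\rangle\le\sqrt{Q_{t+1}}+\varepsilon .$$

Let $M(\varepsilon)$ be the maximum of $Q_{t+1}$ over all orders of the calls and all sequences $0=Q_0\le\dots\le Q_{t+1}\le1$ satisfying (21). By compactness, $M(\varepsilon)\to M(0)$ as $\varepsilon\to0$. Therefore $\langle\hat x,\bar x\rangle^2\le M(0)+o(1)$. If $N_L=0$, monotonicity of $\kappa$ gives $M(0)=\kappa_{t+1}$.

In general, take $\varepsilon=0$ and put $p_j=(1-Q_j)^{-1/2}$. By (5), with $r=1/p_{j-1}$,

$$p_j\le p_{j-1}\big(1-\Gamma_j\chi(r)r\big)^{-1/2}\le p_{j-1}+\frac{\Gamma_j\chi_0}2+\frac{C'}{p_{j-1}} .$$

Here we used $\Gamma_j\chi(r)r\le3/\pi<1$, which also shows that every $p_j$ is finite.

Sum these inequalities from the last index with $p_j\le\sqrt T$. Because $\sum_{j\le t+1}\Gamma_j=T$, we obtain $p_{t+1}\le\chi_0T/2+O(\sqrt T)$. This proves the first bound in (24) for $\bar x$. The second follows from (9), and Theorem 1 transfers both bounds to all solutions. □

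By (6) and Theorem 2, Algorithm 1 with $T+O(\sqrt T)$ products matches the eigenvector accuracy of every algorithm in Theorem 3. The next corollary covers the ICPIM itself, with no errors in the answers.

**Corollary 1.** *Let $A$ be a GOE matrix. Run the ICPIM in exact arithmetic from a vector $x^{(0)}\in S_+$ independent of $A$. At each step allow any shift in $[\lambda_{\max}(A)+e^{-\sqrt n},\,e^{\sqrt n}]$, depending arbitrarily on $A$. For each fixed $k$, the iterate $\hat x=x^{(k)}$ satisfies (24) with $T=3k+1$ w.h.p.*

*Proof.* Take $\eta=e^{-n^{2/3}}$, and supply the $k$ shifts as advice, rounded up to multiples of $\eta$.

The solution of (2) is $e^{O(\sqrt n)}$-Lipschitz in the unit vector $q$ and in $\beta$. For $q\in S_+$, the inequality $\langle q,(\beta I-A)v-q\rangle\ge0$ gives $\|v\|\ge1/\|\beta I-A\|$. The algorithm that projects and normalizes each perturbed answer therefore reproduces $x^{(k)}$ up to $e^{O(k\sqrt n)}\eta=o(1)$. Apply Theorem 3, adjusting the constants. □

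*Remark 2.* The merit function $\mu$ of [4] for the ICPIM also decays at best polynomially, uniformly in $n$. Take a fixed shift $\beta>2$ and put $B=\beta I-A$. Then $\mu(x)=x^TBx-H^TBH$, where $H$ minimizes $y^TBy$ subject to $y\ge0$ and $\langle x,y\rangle=1$. The next iterate is $x^+=H/\|H\|$.

Optimality of $H$ gives $\mu(x)\ge\lambda_{\min}(B)\|H-x\|^2$. Since $\|H\|^2=1+\|H-x\|^2$, we obtain $F(x^+)-F(x)\le(1+\operatorname{cond}B)\mu(x)$. The values $F(x^{(i)})$ increase to a Pareto eigenvalue [4]. Hence, for each fixed $k\geq 1$, w.h.p.

$$\sum_{i\ge k}\mu(x^{(i)})\ge c_\beta\,k^{-4},$$

where $c_\beta>0$ depends only on $\beta$.

## 7 | CONCLUSION

In this paper, we determined the best dimension-free rates that products and ICPIM subproblems can deliver on the symmetric Gaussian Pareto problem, at precision $e^{-o(n)}$. They are $k^{-1}$ for the eigenvector and $k^{-4}$ for the eigenvalue. Both are attained with products alone, so admissible shifts can save at most a constant factor over the best method that uses only products.

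We do not claim that the factor three is optimal. The exact rate of the unmodified ICPIM, a corresponding bound for the Fischer–Burmeister residual, and the regime in which $k$ grows with $n$ are not determined here.
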